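# Universality of Low-friction Second-order Dynamics in Two-layer Neural Networks with Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-layer networks with a convex risk, the mean field heavy ball dynamics with isotropic noise converges to a unique equilibrium. We ask whether a weaker guarantee of simple long-time behavior survives under anisotropic noise, and whether strong convexity in the parameters helps. At low friction, both answers are negative. Fix any constant noise covariance that is not a multiple of the identity, and any smooth flow pointing into a ball of any dimension. When the friction is small relative to the square root of the weight decay, we construct a convex risk for which the mean field dynamics has the same global attractor as an arbitrarily $C^1$-close flow. Two parameters per neuron suffice. At every width the objective is strongly convex, and its condition number tends to one as the friction vanishes. Limit cycles and strange attractors therefore occur on such objectives, and the mixing time can be exponential in the width. The networks have frozen output weights and a smooth activation such as softplus. The risk is designed for the purpose and is not the square loss.

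## 1 Introduction

Krichene, Caluya and Halder [1] showed that the noisy heavy ball method, applied to an infinitely wide two-layer network with a convex risk, converges to a unique stationary distribution. Related ergodicity results appear in [2]. Exponential rates and uniform-in-time propagation of chaos followed in [3], and accelerated rates under displacement convexity in [4]. These results use isotropic noise, for which a free energy decreases along trajectories.

For other covariances, synchronous coupling gives convergence if the objective is strongly convex and the friction is large compared with the variation of its Hessian [6]; see also [7]. Anisotropic noise is also known to create circulating probability currents, in physics [10] and in stochastic optimization [8, 9]. Those currents flow inside a stationary law. Oscillations of the law itself are classical for non-gradient drifts [11]. For a gradient drift, a strongly convex objective and nearly isotropic noise, one might still expect convergence, or at worst simple oscillations.

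We show that at low friction every structurally stable finite-dimensional attractor can occur, whatever the anisotropy. This holds even when the objective is convex in the distribution and almost perfectly conditioned in the parameters.

The plan of creating many neutral modes and then prescribing the flow on a center manifold is due to Poláčik [12] for parabolic equations; see also [13]. Here the feedback must be the gradient of a convex function, and the reduction must capture every initial distribution. We use Popov's multiplier [14] and the Lyapunov–Perron method [15] for this. The source of instability, two detuned oscillators at different temperatures, was suggested by the maser heat engine [16].

### 1.1 Two-layer networks and their dynamics

Given inputs $x_1,\dots,x_N\in\mathbb R^d$ and an activation $s$, a neuron $\theta\in\mathbb R^d$ has outputs $\Psi(\theta)=(s(\langle\theta,x_j\rangle))_{j\le N}$. For a risk $R:\mathbb R^N\to\mathbb R$ and weight decay $\lambda>0$, the objectives at infinite width and at width $n$ are
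$$F(\mu)=R(\langle\Psi,\mu\rangle)+\tfrac\lambda2\langle|\theta|^2,\mu\rangle,\qquad J_n(\theta_1,\dots,\theta_n)=nF\Big(\tfrac1n\sum_i\delta_{\theta_i}\Big).$$
We study
$$d\theta=r\,dt,\qquad dr=-\nabla F'([\mu_t]^\theta)(\theta)\,dt-\gamma r\,dt+\sqrt{2\gamma}\,\Sigma^{1/2}dW_t, \tag{1}$$
where $\mu_t$ is the law of $(\theta_t,r_t)$ and $[\mu_t]^\theta$ is its position marginal. The *width-$n$ dynamics* consists of $n$ copies of (1), with independent noises and forces $-\nabla_{\theta_i}J_n$. The equation in [1] has $\Sigma=\beta^{-1}I$.

### 1.2 Summary of contributions

Section 2 gives the assumptions and a solvable example. In Section 3 we study the response of the network to a time-varying potential and use it to build the risk. Section 4 contains the main results. Theorem 1 realizes a prescribed flow, up to a small perturbation, as the long-time behavior of (1) at low friction. Theorem 2 gives an exponential lower bound on the mixing time at finite width. The proofs are in the appendix.

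**Notation.** $\mathcal P_2$ is the space of laws on $\mathbb R^{2d}$ with finite second moment, with Wasserstein distance $W_2$. A prime denotes a differential or Jacobian. Kernels vanish at negative times, $*$ is convolution in time, and $\hat h(\zeta)=\int_0^\infty e^{-\zeta\tau}h(\tau)\,d\tau$. We write $\|y\|_a=\sup_{\tau\in\mathbb R}e^{-a|\tau|}|y(\tau)|$.

## 2 Second-order dynamics with anisotropic noise

### 2.1 Assumptions

* **(A1)** $s$ is smooth. For every $j\ge1$, $s^{(j)}$ is bounded and $s^{(2j)}(0)\ne0$.
* **(A2)** $\Sigma$ is symmetric, positive semidefinite, and not a multiple of $I$. In particular $d\ge2$.

Softplus, GELU, the cosine and the Gaussian satisfy (A1). We call $R$ *admissible* if it is smooth and convex, with bounded gradient and Hessian. Then (1) has Lipschitz coefficients and is well posed in $\mathcal P_2$. Our regularizer is quadratic, as in [3], whereas the formal assumptions of [1] require its gradient to be bounded.

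### 2.2 The quadratic case

The following computation explains the mechanism and is not used in the proofs. Replace $F'$ in (1) by $\frac12\theta^\top\Lambda\theta$, with
$$\Lambda=\begin{pmatrix}\lambda+\delta&c\\c&\lambda-\delta\end{pmatrix},\qquad\Sigma=\mathrm{diag}(1+\epsilon,1-\epsilon),\qquad w^2:=\delta^2+c^2<\lambda^2.$$
The moment equations show that the stationary position covariance $S$ solves $\frac12(\Lambda S+S\Lambda)+\frac1{4\gamma^2}[\Lambda,[\Lambda,S]]=\Sigma$. Diagonalizing $\Lambda$ gives
$$\mathbb E[\theta_1\theta_2]=\frac{c}{\lambda^2-w^2}\left(\frac{\epsilon\delta(\lambda+\gamma^2)}{\lambda\gamma^2+w^2}-1\right).$$
If $\epsilon=0$, a penalty $c\,\theta_1\theta_2$ with $c>0$ lowers the mean of $\theta_1\theta_2$. If $\delta=\gamma\sqrt\lambda$ and $\gamma<\epsilon\sqrt\lambda/2$, a small penalty raises it. A convex risk in this feature then acts as positive feedback.

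## 3 Response to a time-varying potential

Put $\omega_0=\sqrt{\lambda-\gamma^2/4}$. The change of variables $(t,\theta)\mapsto(\omega_0t,\omega_0\theta)$ preserves $\Sigma$, rescales the inputs, and replaces $(\gamma,\lambda)$ by $(\gamma/\omega_0,\lambda/\omega_0^2)$. In this section and the appendix we therefore assume $\lambda=1+\gamma^2/4$ and $\gamma\le1$. We use the slow time $\tau=\gamma t$, and a dot denotes $d/d\tau$.

A particle that has moved since time $-\infty$ in the potential $\frac\lambda2|\theta|^2+\gamma V_\tau(\theta)$ satisfies
$$\theta_\tau=Y_\tau-\int_{-\infty}^\tau G_0(\tau-\sigma)\nabla V_\sigma(\theta_\sigma)\,d\sigma,\qquad G_0(\tau)=e^{-\tau/2}\sin(\tau/\gamma). \tag{2}$$
Here $Y$ is the stationary Gaussian solution for $V=0$. The velocity has a similar formula, with kernel bounded by $2e^{-\tau/2}$. If $\nabla V$ is bounded and $|\nabla^2V|\le1/8$, contraction gives a unique solution with $\theta-Y$ bounded, for each noise path. By Gronwall's lemma, perturbations of this solution decay like $e^{-3\tau/8}$.

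### 3.1 Linear response

For a unit vector $e$ and $\delta>0$, let $U(\theta)=(\delta+\gamma\delta^2/2)\langle e,\theta\rangle^2$. Let $X$ be the stationary Gaussian solution for $V=U$, and let $G=G_0I-G_0*(\nabla^2U\,G)$ be its impulse response. Adding $\langle c(\tau),\Phi(\theta)\rangle$ to $U$, with $\Phi:\mathbb R^d\to\mathbb R^{2k}$, changes the mean of $\Phi$ to first order by $H*c$, where
$$H(\tau)=-\mathbb E\big[\Phi'(X_\tau)G(\tau)\Phi'(X_0)^\top\big]=\begin{pmatrix}h&h_{12}\\h_{21}&h_{22}\end{pmatrix}(\tau).$$
The blocks are $k\times k$. We split vectors accordingly, as $m=(p,q)$, $y=(y_1,y_2)$ and $c=(c_1,c_2)$.

**Lemma 1.** *Assume (A2) and let $k\ge1$. There are vectors $e,u,v$ such that, for each sufficiently small $\delta>0$, there are $C,\vartheta>0$, $\nu\in(0,1/16]$ and $\gamma_0\in(0,1/\vartheta]$ with the following property. For $\gamma\le\gamma_0$, one can choose the components of $\Phi$ as sums of even polynomials in $\langle u,\theta\rangle$ and in $\langle v,\theta\rangle$, with degrees at most $2k$ and coefficients bounded by $C$, so that:*

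*(a) All four blocks of $H$ are diagonal matrices, $h(0)=0$, $|H|+\gamma\vartheta|\dot h|\le Ce^{-\tau}$, and*
$$\hat h(0)=\hat h_{12}(0)=I,\qquad\hat h_{21}(0)=0.$$

*(b) $\operatorname{Re}[(1+i\gamma\vartheta\omega)\hat h(i\omega)]\preceq I$ for all $\omega\in\mathbb R$.*

*(c) There are a diagonal matrix $D$ with $C^{-1}I\preceq D\preceq CI$ and kernels $K,L$ with $\int e^{2\nu\tau}(|K|+|L|)\le C$ such that, whenever $\|m\|_{2\nu},\|y\|_{2\nu}<\infty$,*
$$m=H*(p,0)+y\quad\Longleftrightarrow\quad m=(z,0)+y+L*y\ \text{ for some $z$ with }\dot z=Dy_1.$$
*In that case $z=K*p$. The same holds on half-lines $(-\infty,T]$.*

The feedback $c=(p,0)$ thus leaves $k$ neutral modes $z$ and damps all others. With isotropic noise, $\hat H(0)$ would be symmetric and negative semidefinite. Its wrong sign here creates the neutral modes, and its asymmetry lets a gradient feedback move them along a non-gradient field.

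### 3.2 Nonlinear response

**Lemma 2.** *Assume also (A1), and take $\delta\le|s''(0)|/(64\|s''\|_\infty)$. For each $\eta>0$ there are linear combinations $\tilde U$ and $\tilde\Phi_1,\dots,\tilde\Phi_{2k}$ of finitely many functions $s(\langle\theta,x_j\rangle)$, with derivatives of orders one to three bounded uniformly in $\gamma\le\gamma_0$, such that the following holds for every $\bar c>0$ and all sufficiently small $\alpha>0$.*

*For measurable $c:\mathbb R\to\mathbb R^{2k}$ with $|c|\le\bar c$, the potential $V_\tau=\tilde U+\alpha\langle c(\tau),\tilde\Phi\rangle$ satisfies $|\nabla^2V|\le1/8$. Let $\theta^c$ solve (2), and set*
$$\mathcal O[c](\tau)=\alpha^{-1}\mathbb E\big[\tilde\Phi(\theta^c_\tau)-\tilde\Phi(\theta^0_\tau)\big],\qquad\mathcal N[c]=\mathcal O[c]-H*c.$$
*Then $\mathcal N[0]=0$, and the derivative $\mathcal N'[c]$ is a causal integral operator with kernel bounded by $\eta^2e^{-(\tau-\sigma)/4}$. Moreover, for some $C'$ and all inputs $c,c+b$ bounded by $\bar c$,*
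$$\|\mathcal N[c+b]-\mathcal N[c]-\mathcal N'[c]b\|_{2\nu}\le C'\|b\|_\nu^2.$$

### 3.3 Construction of the risk

Let $f$ be a smooth vector field on $\mathbb R^k$ with $\langle z,f(z)\rangle<0$ for $|z|=1$. Choose a compactly supported smooth cutoff $0\le\chi\le1$, equal to one on the unit ball, such that $\langle z,f(z)\rangle<0$ on $\operatorname{supp}\chi\cap\{|z|\ge1\}$. For a large constant $M$, define
$$f_1(p)=\chi(p)\big(D^{-1}f(p)+Mp\big),\qquad Q_1(p,q)=\chi(q/M_1)\langle q,f_1(p)\rangle,$$
where $M_1$ is large enough that $|\nabla^2_{qq}Q_1|\le1/2$.

Let $B\ge2$ be such that the cube $[-B,B]^{2k}$ contains $\operatorname{supp}Q_1$. Let $\rho$ be smooth and even, with $\rho(a)=a^2/2$ on $[-B,B]$, $0\le\rho''\le1$, and $\rho''$ compactly supported. Set
$$Q(p,q)=(1-M\eta)\sum_\ell\rho(p_\ell)+\eta\sum_\ell\rho(q_\ell)+\eta Q_1(p,q).$$
For small $\eta$, $Q$ is convex and $|\nabla^2Q|\le2$. Indeed, on $\operatorname{supp}Q_1$ the diagonal blocks of its Hessian are at least $I/2$ and $\eta I/2$, and the off-diagonal block is $O(\eta)$. Elsewhere $Q$ is a sum of convex functions.

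Apply Lemma 2 with $\bar c=\sup|\nabla Q|$, and define the admissible risk
$$R(\langle\Psi,\mu\rangle)=\gamma\langle\tilde U,\mu\rangle+\gamma\alpha^2Q(m),\qquad m=\alpha^{-1}\big(\langle\tilde\Phi,\mu\rangle-\mathbb E\tilde\Phi(\theta^0_0)\big). \tag{3}$$
Then $F'(\mu)=\frac\lambda2|\theta|^2+\gamma(\tilde U+\alpha\langle\nabla Q(m),\tilde\Phi\rangle)$. The dynamics is therefore a feedback equation
$$m=\mathcal O[\nabla Q(m)]+\xi, \tag{4}$$
where $\xi$ will account for the initial condition or for finite width. The next proposition confines its solutions to the cube. Write $\|y\|_{[T]}^2=\int_{-\infty}^Te^{2\eta(\tau-T)}|y|^2d\tau$.

**Proposition 1.** *Let $M$ be large enough in terms of the constants of Lemma 1, and let $\eta$ be small enough. There is $B_0$, independent of $B,\alpha,\gamma$, such that every bounded solution of (4) on $(-\infty,T]$ satisfies*
$$|m(T)|\le B_0\big(1+|\xi(T)|+\|\xi\|_{[T]}\big).$$

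We take $B\ge3B_0$. The choices are made in the order $\delta$, $M$, $M_1$, $\eta$, the inputs $x_j$, $B$, $\alpha$. None of them depends on $\gamma\le\gamma_0$.

## 4 Attractors and mixing times

If a $C^1$ field $\tilde f$ on $\mathbb R^k$ satisfies $\langle z,\tilde f(z)\rangle<0$ for $|z|\ge1$, its *global attractor* $\mathcal A$ is the union of its bounded complete orbits. This is a nonempty compact subset of the unit ball, and it attracts every orbit.

**Theorem 1.** *Assume (A1) and (A2). Let $k\ge1$ and $\varepsilon>0$, and let $f$ be a smooth vector field on $\mathbb R^k$ with $\langle z,f(z)\rangle<0$ for $|z|=1$. There are $\gamma_*,C_0>0$ such that, whenever $0<\gamma\le\gamma_*\sqrt\lambda$, one can find*

* *finitely many inputs, an admissible risk $R$, and a constant $\eta>0$;*
* *a $C^1$ field $\tilde f$, within $\varepsilon$ of $f$ in $C^1$ on the unit ball, with $\langle z,\tilde f(z)\rangle<0$ for $|z|\ge1$;*
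* *a Lipschitz map $\Gamma:\mathbb R^k\to\mathcal P_2$, injective on the global attractor $\mathcal A$ of $\tilde f$,*

*with the following properties.*

*(i) For every width $n$, $|\nabla^2J_n-\lambda I|\le C_0\gamma\sqrt\lambda$ everywhere, in operator norm.*

*(ii) For every orbit $z(\cdot)$ of $\tilde f$ in $\mathcal A$, the curve $\Gamma(z(\eta\gamma t))$ solves (1).*

*(iii) For every $\mu_0\in\mathcal P_2$ there is an orbit $z(\cdot)$ of $\tilde f$ such that $W_2\big(\mu_t,\Gamma(z(\eta\gamma t))\big)\to0$ exponentially fast. For $z_0\in\mathcal A$, this orbit can be chosen so that $z(0)\to z_0$ as $\mu_0\to\Gamma(z_0)$.*

The dimension $k$ is unrelated to $d$, and $\Sigma$ may be arbitrarily small and arbitrarily close to isotropic. The threshold $\gamma_*$ depends on $\Sigma$.

We may assume $C_0\gamma_*\le1/2$. Then (i) makes $J_n$ strongly convex with condition number $1+O(\gamma/\sqrt\lambda)$. On the same objective, the first-order dynamics with any constant noise covariance is contractive, and the noiseless heavy ball converges at every width. With isotropic noise, (1) converges exponentially by [3, Theorem 2.1]. The behavior in Theorem 1 thus needs both momentum and anisotropy.

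The order of the bound in (i) is optimal. Suppose $\gamma\le\sqrt\lambda$ and (i) holds with $C_0=1/4$. In the width-$n$ version of (2), the force then has Lipschitz constant at most $\sqrt\lambda/(4\omega_0)<0.3$. By Gronwall's lemma, solutions driven by the same noise approach each other like $e^{-\gamma t/5}$, uniformly in $n$ and $\Sigma$. The attractor is then a single point. This is the coupling regime of [6, 7].

**Corollary 1.** *Assume (A1) and (A2), and let $\gamma/\sqrt\lambda$ be small enough. Each of the following occurs for an admissible risk satisfying (i).*

*(a) Equation (1) has exactly one stationary solution, and it is unstable. Every solution converges to it or to a periodic orbit that attracts an open subset of $\mathcal P_2$.*

*(b) An open subset of $\mathcal P_2$ is attracted to a compact invariant set on which (1) is orbit equivalent to the suspension of the Plykin attractor.*

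At finite width, prescribing two sinks gives the following lower bound.

**Theorem 2.** *Assume (A1) and (A2). There are $\gamma_*,C_0,c_*>0$ such that, whenever $0<\gamma\le\gamma_*\sqrt\lambda$, there are inputs, an admissible risk satisfying (i), and laws $\mu_+,\mu_-\in\mathcal P_2$ with the following property. For all $n\ge1$ and $t\ge0$, the laws at time $t$ of the width-$n$ dynamics started from $\mu_+^{\otimes n}$ and from $\mu_-^{\otimes n}$ have total variation distance at least*
$$1-4(2+\gamma t)e^{-c_*n}.$$

With isotropic noise, the same potentials $J_n$ give an $L^2$ convergence rate independent of $n$ [5].

## 5 Concluding remarks

At low friction, the convergence theorem of [1] has no counterpart for general noise covariances, even in the weaker form of convergence to equilibria or cycles. Strong convexity and good conditioning do not restore it.

Our attractors have diameter $O(\alpha)$ and are traversed slowly. They rule out convergence and fast mixing, but not approximate optimality of the loss. We have not treated minibatch noise, which depends on the state and is shared between neurons. It also remains open whether Theorem 1 holds for the square loss or with trained output weights.

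## Appendix A. Linear response: proof of Lemma 1

### A.1 Directions and correlations

Take a plane spanned by two eigenvectors of $\Sigma$ with different eigenvalues, and a unit vector $u$ in it that is not an eigenvector. Then $T_0:=u^\top\Sigma u>0$, and $\Sigma u-T_0u$ is nonzero and orthogonal to $u$. Choose a unit vector $e$ in the plane, not an eigenvector, having positive inner product with both $u$ and $\Sigma u-T_0u$. Put $P=ee^\top$. The commutator $[P,\Sigma]$ is a nonzero antisymmetric map of the plane. For $v$ in the plane, close to $u$ and not parallel to it,
$$a_0:=u^\top P\Sigma u-T_0\,u^\top Pu>0,\qquad\langle u,v\rangle>0,\qquad u^\top\Sigma v>0,\qquad u^\top[P,\Sigma]v\ne0. \tag{5}$$

In the time $t$, the process $X$ oscillates with frequency $1+\gamma\delta$ along $e$ and frequency $1$ on $e^\perp$. With $E(\tau)=e^{i\delta\tau P}$ and $I_\gamma=(I+\gamma\delta P)^{-1}$, this gives
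$$G(\tau)=e^{-\tau/2}\operatorname{Im}\big(e^{i\tau/\gamma}E(\tau)I_\gamma\big).$$
Substitute this into $\mathbb E[X_\tau X_0^\top]=2\int_0^\infty G(\tau+\sigma)\Sigma G(\sigma)\,d\sigma$. The term containing $e^{2i\sigma/\gamma}$ integrates to $O(\gamma)$, so
$$\mathbb E[X_\tau X_0^\top]=e^{-\tau/2}\operatorname{Re}\big(e^{i\tau/\gamma}E(\tau)S_\gamma\big),\qquad S_\gamma=S+O(\gamma).$$
Here $S_\gamma$ does not depend on $\tau$, and $S$ is the Hermitian matrix
$$S=\int_0^\infty e^{-\sigma}E(\sigma)\Sigma E(-\sigma)\,d\sigma=\Sigma+i\delta[P,\Sigma]+O(\delta^2).$$

### A.2 Features and proof of (a)

Fix $\ell\in\{1,\dots,k\}$. For $w\in\{u,v\}$, let $\pi_w$ be the monic Hermite polynomial of degree $2\ell$ in $\langle w,\theta\rangle$ for the variance of $\langle w,X_0\rangle$, divided by $\sqrt{2\ell\,(2\ell)!}$.

For centered jointly Gaussian $Z_1,Z_2$, the product of their monic Hermite polynomials of degrees $i$ and $j$ has mean $\mathbf 1_{i=j}\,j!\,(\mathbb EZ_1Z_2)^j$. Features with different $\ell$ therefore do not respond to one another. The response of $\pi_w$ to $\pi_{w'}$ is
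$$h_{ww'}(\tau)=-e^{-\ell\tau}\operatorname{Im}(e^{i\tau/\gamma}a)\,\big[\operatorname{Re}(e^{i\tau/\gamma}b)\big]^{2\ell-1}=\sum_{|j|\le\ell}e^{2ij\tau/\gamma}A_j^\gamma(\tau), \tag{6}$$
where $a=w^\top E(\tau)I_\gamma w'$ and $b=w^\top E(\tau)S_\gamma w'$.

Each $A_j^\gamma$ is $e^{-\ell\tau}$ times a trigonometric polynomial in $\delta\tau$ of degree at most $2\ell$. Its coefficients are within $O(\gamma)$ of those of the function $A_j$ obtained by replacing $(I_\gamma,S_\gamma)$ with $(I,S)$. Integration by parts shows that $\int h_{ww'}\to\int A_0$ and $\int\tau h_{ww'}\to\int\tau A_0$ as $\gamma\to0$.

Averaging (6) over the fast phase gives $A_0=-\beta_\ell e^{-\ell\tau}|b|^{2\ell-2}\operatorname{Im}(a\bar b)$, with $\beta_\ell=4^{-\ell}\binom{2\ell}{\ell}$. To first order in $\delta$,
$$\operatorname{Im}(a\bar b)=\delta\tau\,(w^\top Pw')(w^\top\Sigma w')-\delta\langle w,w'\rangle\,w^\top\big(\tau P\Sigma+[P,\Sigma]\big)w'.$$
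Hence, with errors $O(\delta^2(1+\tau)^2e^{-\ell\tau})$,
$$A_0^{uu}=\delta\beta_\ell a_0T_0^{2\ell-2}\,\tau e^{-\ell\tau}, \tag{7}$$
$$A_0^{uv}-A_0^{vu}=\delta\beta_\ell(u^\top\Sigma v)^{2\ell-2}\langle u,v\rangle\,\big(u^\top[P,\Sigma]v\big)(\tau+2)e^{-\ell\tau}.$$
Fix a small $\delta$ and let $\gamma\to0$. By (5), $\hat h_{uu}(0)$ and $\int\tau h_{uu}$ have positive limits, and $\hat h_{uv}(0)-\hat h_{vu}(0)$ has a nonzero limit. Define
$$\Phi_\ell=\frac{\pi_u}{\hat h_{uu}(0)^{1/2}},\qquad\Phi_{k+\ell}=\frac{\hat h_{uu}(0)^{1/2}}{\hat h_{uv}(0)-\hat h_{vu}(0)}\left(\pi_v-\frac{\hat h_{vu}(0)}{\hat h_{uu}(0)}\pi_u\right).$$
Their coefficients are bounded. The identities in (a) follow by substitution, and the bounds follow from (6) once $\vartheta$ is fixed below.

### A.3 Proof of (b)

For the rest of this appendix, $h=h_{uu}/\hat h_{uu}(0)$ denotes one diagonal entry, and $A_j=A_j^{uu}$. We prove that, for some $c_0>0$ independent of $\gamma$,
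$$\operatorname{Re}[(1+i\gamma\vartheta\omega)\hat h(i\omega)]\le1-c_0\min(\omega^2,1). \tag{8}$$

*The term $j=0$.* Let $Z_0(\omega)=\int A_0(\tau)\cos(\omega\tau)\,d\tau$. The integral $\int\tau e^{-\ell\tau}(1-\cos\omega\tau)\,d\tau$ is at least a positive multiple of $\min(\omega^2,1)$. The error in (7) contributes $O(\delta^2\min(\omega^2,1))$ to $Z_0(0)-Z_0(\omega)$. For small $\delta$ there is thus $c_0\in(0,1/4]$ with
$$Z_0(\omega)\le Z_0(0)\big(1-2c_0\min(\omega^2,1)\big). \tag{9}$$

*The terms $j\ne0$.* Put $B_j=-2ijA_j$. At $\delta=0$, the function being expanded in the fast phase $\phi$ is $e^{-\ell\tau}T_0^{2\ell-1}(2\ell)^{-1}\partial_\phi\cos^{2\ell}\phi$. In that case $B_j$ is a positive multiple of $e^{-\ell\tau}$.

Let $\Delta_j=B_j-B_j|_{\delta=0}$. This function and its first two derivatives are $O(\delta(1+\tau)e^{-\ell\tau})$. Also $\Delta_j(0)$ is real, because at $\tau=0$ both $a=1$ and $b=u^\top Su$ are real. Two integrations by parts give $\operatorname{Re}\hat\Delta_j(i\omega)=O(\delta/(1+\omega^2))$. So for small $\delta$ we have $\operatorname{Re}\hat B_j(i\omega)\ge c'/(1+\omega^2)$ with $c'>0$. For a large fixed $\vartheta$,
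$$\operatorname{Re}[(1+2ij\vartheta)\hat A_j(i\omega)]\le\frac{C}{\sqrt{1+\omega^2}}-\frac{c'\vartheta}{1+\omega^2}\le\frac{C^2}{4c'\vartheta}\le\frac{Z_0(0)}2. \tag{10}$$

*Summation.* Since $h_{uu}(0)=0$, the function $Z(\omega)=\operatorname{Re}[(1+i\gamma\vartheta\omega)\hat h_{uu}(i\omega)]$ is the cosine transform of
$$h_{uu}+\gamma\vartheta\dot h_{uu}=\sum_j(1+2ij\vartheta)e^{2ij\tau/\gamma}A_j+O(\gamma e^{-\ell\tau}).$$
For $|\omega|\le1$, integrate by parts against $1-\cos\omega\tau$. This gives $Z(0)-Z(\omega)=Z_0(0)-Z_0(\omega)+O(\gamma\omega^2)$.

For $|\omega|\ge1$, let $j$ minimize $|\omega-2j/\gamma|$. Every other term contributes $O(\gamma)$, so
$$Z(\omega)=\operatorname{Re}\big[(1+2ij\vartheta)\hat A_j\big(i(\omega-2j/\gamma)\big)\big]+O(\gamma).$$
Finally $Z(0)=\hat h_{uu}(0)\to Z_0(0)>0$. Now (9) and (10) give (8) for small $\gamma$.

### A.4 Proof of (c)

Let $\bar h(\tau)=\int_\tau^\infty h$, whose transform is $(1-\hat h(\zeta))/\zeta$. Put
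$$g(\zeta)=(1+1/\zeta)(1-\hat h(\zeta)).$$
Then $g-1$ is the transform of $\bar h-h=O(e^{-\tau})$. On $\operatorname{Re}\zeta\ge-1/2$, it tends to zero at infinity, and its derivative and its $L^2$ norms on vertical lines are bounded uniformly in $\gamma$. The number $D^{-1}:=g(0)=\int\tau h$ is bounded above and below by positive constants.

It follows that $|g|$ is uniformly bounded below near $0$. On the rest of the imaginary axis, (8) and (a) give
$$|g|\ge|1-\hat h|\ge\max\left(\frac{c_0\min(\omega^2,1)}{|1+i\gamma\vartheta\omega|},\ 1-\frac{C}{|1+i\gamma\vartheta\omega|}\right),$$
which is also uniformly bounded below.

The bounded harmonic function $\operatorname{Re}[(1+\gamma\vartheta\zeta)\hat h(\zeta)]$ is at most one on the axis, hence on the right half-plane. This excludes $\hat h(\zeta)=1$ when $\operatorname{Re}\zeta>0$. By the maximum principle, $1/g$ is uniformly bounded on $\operatorname{Re}\zeta\ge0$. The derivative bound extends this to $\operatorname{Re}\zeta\ge-4\nu$ for a uniform $\nu\le1/16$.

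The Paley–Wiener theorem, applied to $(1-g)/g$, gives $1/g=1+\hat L_0$ with $e^{4\nu\tau}L_0$ bounded in $L^2$. By Cauchy–Schwarz, $\int e^{3\nu\tau}|L_0|\le C$. Since $1+\hat L_0(0)=D$ and $\hat h_{21}(0)=0$, we obtain
$$\frac1{1-\hat h}=\frac D\zeta+1+\hat L_1,\qquad\frac{\hat h_{21}}{1-\hat h}=\hat L_2,\qquad\int e^{2\nu\tau}(|L_1|+|L_2|)\le C.$$
With $K=D\bar h$, these become the following identities, valid whenever $\|p\|_{2\nu}<\infty$. Writing $p^\sharp=p-h*p$,
$$\tfrac d{d\tau}(K*p)=Dp^\sharp,\qquad p=K*p+p^\sharp+L_1*p^\sharp,\qquad h_{21}*p=L_2*p^\sharp.$$
They give the forward implication in (c), with $L*y=(L_1*y_1,L_2*y_1)$.

Conversely, let $\dot z=Dy_1$ and $m=(z,0)+y+L*y$. Then $z^\sharp=\bar h*\dot z=K*y_1$, and $(y_1+L_1*y_1)^\sharp=y_1-K*y_1$. Hence $p^\sharp=y_1$ and $q=y_2+h_{21}*p$. All these identities are causal, so they also hold on half-lines. ∎

## Appendix B. Nonlinear response: proof of Lemma 2

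From now on, $C$ denotes constants independent of $\gamma$, $\eta$, the inputs, $B$ and $\alpha$. Constants $C'$ may depend on $\eta$, the inputs and $B$ (or $\bar c$), but not on $\gamma$ or $\alpha$.

*Approximation by neurons.* For even $j\ge2$ and $\kappa\in(0,1]$,
$$\frac1{\kappa^js^{(j)}(0)}\sum_{i=0}^j(-1)^{j-i}\binom ji s(i\kappa y)=\frac{y^j}{s^{(j)}(0)}\int_{[0,1]^j}s^{(j)}\big(\kappa y(t_1+\dots+t_j)\big)\,dt.$$
Define $\tilde\Phi$ by substituting this for each monomial $y^j$ in $\Phi$ and dropping constants. Then $|\tilde\Phi'(\theta)|\le C(1+|\theta|)^{2k}$, and $\tilde\Phi'\to\Phi'$ locally uniformly as $\kappa\to0$. Set
$$\tilde U(\theta)=\Big(\delta+\frac{\gamma\delta^2}2\Big)\frac{s(\kappa\langle e,\theta\rangle)+s(-\kappa\langle e,\theta\rangle)}{\kappa^2s''(0)}.$$
Then $\nabla\tilde U(0)=0$, $|\nabla^2\tilde U|\le1/16$, and $\nabla^2\tilde U\to\nabla^2U$ locally uniformly. Both convergences are uniform in $\gamma$. For fixed $\kappa$, all derivatives of positive order are bounded, so $|\nabla^2V|\le1/8$ for small $\alpha$.

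*Derivatives.* For each noise path, the implicit function theorem applied to (2) shows that $\theta^c$ is twice differentiable along bounded directions $b$. The first variation of $\alpha^{-1}\tilde\Phi(\theta^c_\tau)$ is $\int_{-\infty}^\tau H^c(\tau,\sigma)b(\sigma)\,d\sigma$, with the random kernel
$$H^c(\tau,\sigma)=-\tilde\Phi'(\theta^c_\tau)\,G^c(\tau,\sigma)\,\tilde\Phi'(\theta^c_\sigma)^\top,$$
$$G^c(\tau,\sigma)=G_0(\tau-\sigma)I-\int_\sigma^\tau G_0(\tau-\sigma')\nabla^2V_{\sigma'}(\theta^c_{\sigma'})\,G^c(\sigma',\sigma)\,d\sigma'.$$
Gronwall's lemma gives $|G^c(\tau,\sigma)|\le e^{-3(\tau-\sigma)/8}$. For $a\in\{0,\nu\}$, the first variation $\theta^{(1)}$ of $\theta^c$ thus satisfies $\|\theta^{(1)}\|_a\le C'\alpha\|b\|_a$.

The second variation is the integral of $G^c$ against a source bounded by $C'(|\theta^{(1)}|^2+\alpha|b||\theta^{(1)}|)$. Its $\|\cdot\|_{2a}$ norm is at most $C'\alpha^2\|b\|_a^2$. Therefore, on every path,
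$$\Big\|\alpha^{-1}\big(\tilde\Phi(\theta^{c+b})-\tilde\Phi(\theta^c)\big)-\int H^c(\cdot,\sigma)b(\sigma)\,d\sigma\Big\|_{2a}\le C'\alpha\|b\|_a^2. \tag{11}$$
Taking expectations gives the remainder estimate of the lemma.

*Comparison of kernels.* Subtracting the equations (2) for $\theta^c$ and $X$ gives, for each finite $j\ge1$,
$$\sup_\tau\|\theta^c_\tau-X_\tau\|_{L^j}\le3\|(\nabla\tilde U-\nabla U)(X_0)\|_{L^j}+C'\alpha.$$
The Gaussian $X_0$ has bounded covariance. The right side therefore becomes arbitrarily small, uniformly in $\gamma$ and $c$, if we take first $\kappa$ and then $\alpha$ small. Local uniform convergence and the polynomial bounds give the same conclusion in $L^4$ for $\tilde\Phi'(\theta^c_\tau)-\Phi'(X_\tau)$ and for $\nabla^2V_\tau(\theta^c_\tau)-\nabla^2U$. By Gronwall's lemma, it also holds for $G^c(\tau,\sigma)-G(\tau-\sigma)$ when $\tau-\sigma$ is bounded.

The kernel of $\mathcal N'[c]$ is $\mathbb EH^c(\tau,\sigma)-H(\tau-\sigma)$. By Hölder's inequality, it is arbitrarily small on bounded ranges of $\tau-\sigma$. It is also at most $Ce^{-3(\tau-\sigma)/8}$ everywhere. Together these give the bound $\eta^2e^{-(\tau-\sigma)/4}$. ∎

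## Appendix C. Confinement: proof of Proposition 1

Here $C$ is also independent of $M$ and $Q_1$. Norms and inner products are those of $\|\cdot\|_{[T]}$. Assume $\eta\le1/8$ and $M\eta\le1/2$. Put
$$c=\nabla Q(m),\qquad\bar p=h*c_1,\qquad a=(1-M\eta)\rho'(\bar p),\qquad b=c_1-a,$$
with $\rho'$ applied to each coordinate.

Since $0\le\rho''\le1$, we have $\langle a,\bar p\rangle\ge(1+M\eta)\|a\|^2$. Integration by parts and $0\le\rho(x)\le x^2/2$ give $\langle a,\dot{\bar p}\rangle\ge-\eta\|\bar p\|^2$. Let $h^+=h+\gamma\vartheta\dot h$, so that $\bar p+\gamma\vartheta\dot{\bar p}=h^+*(a+b)$.

By Lemma 1(a,b), $\operatorname{Re}\hat h^+(i\omega-\eta)\preceq(1+C\eta)I$. Plancherel's theorem, applied to $e^{\eta(\tau-T)}a\mathbf 1_{\tau\le T}$, yields $\langle a,h^+*a\rangle\le(1+C\eta)\|a\|^2$. Combining these facts,
$$(1+M\eta)\|a\|^2\le\langle a,h^+*(a+b)\rangle+\eta\|\bar p\|^2\le(1+C\eta)\|a\|^2+C\|a\|\|b\|+C\eta\|b\|^2.$$
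For large $M$ this implies $\|a\|\le C\|b\|/(M\eta)$.

By (4), $p-\bar p=h_{12}*c_2+\mathcal N[c]_1+\xi_1$ and $\|q\|\le C\|c\|+\|\xi\|$. The definition of $Q$ gives
$$|b|\le|p-\bar p|+\eta|\nabla Q_1(m)|,\qquad|c_2|\le\eta|q|+\eta|\nabla Q_1(m)|.$$
Since $\|\mathcal N[c]\|\le C\eta^2\|c\|$, we get $\|b\|+\|c_2\|\le C\eta\|c\|+C(\|\xi\|+\|\nabla Q_1(m)\|)$. Hence
$$\|c\|\le\|a\|+\|b\|+\|c_2\|\le\frac CM\|c\|+\frac C\eta\big(\|\xi\|+\|\nabla Q_1(m)\|\big).$$
Take $M\ge2C$ and absorb the first term on the right. Finally, $|m(T)|\le C\|c\|+|\xi(T)|$ by Cauchy–Schwarz, and $\nabla Q_1$ is bounded independently of $B$, $\alpha$ and $\gamma$. ∎

## Appendix D. Realization of the flow

Constants $C$ may now depend on $f$, $M$ and $M_1$.

### D.1 Proof of Theorem 1

*Conditioning.* Let $V=\tilde U+\alpha\langle\nabla Q(m),\tilde\Phi\rangle$. By (3), the quadratic form of $\nabla^2J_n-\lambda I$ at $(v_1,\dots,v_n)$ is
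$$\gamma\sum_iv_i^\top\nabla^2V(\theta_i)v_i+\gamma n\,\bar v^\top\nabla^2Q(m)\bar v,\qquad\bar v=\frac1n\sum_i\tilde\Phi'(\theta_i)v_i.$$
Its absolute value is at most $\gamma(1/8+2\sup|\tilde\Phi'|^2)\sum_i|v_i|^2$. Undoing the normalization turns $\gamma$ into $\gamma\omega_0\le\gamma\sqrt\lambda$, which proves (i).

*A modified equation.* Let $w(m)=(-Mp,q)+\nabla Q_1(m)$. On the cube $[-B,B]^{2k}$ we have $\nabla Q(m)=(p,0)+\eta w(m)$. Consider
$$m=H*(p,0)+\mathcal T[m],\qquad\mathcal T[m]:=\eta H*w(m)+\mathcal N[\nabla Q(m)]. \tag{12}$$
For functions with values in the cube, this is (4) with $\xi=0$. The map $\mathcal T$ is causal and commutes with time shifts. By Lemma 2,
$$|\mathcal T[0]|\le C\eta,\qquad|\mathcal T[m]-\mathcal T[\tilde m]|\le C\eta\,e^{-\tau/4}*|m-\tilde m|. \tag{13}$$
The operator $\mathcal T'[m]b=\eta H*(w'(m)b)+\mathcal N'[\nabla Q(m)](\nabla^2Q(m)b)$ has norm at most $C\eta$ for both $\|\cdot\|_\nu$ and $\|\cdot\|_{2\nu}$. Since $w$ and $\nabla Q$ have bounded second derivatives,
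$$\|\mathcal T[m+b]-\mathcal T[m]-\mathcal T'[m]b\|_{2\nu}\le C'\|b\|_\nu^2. \tag{14}$$

*The reduced flow.* The operator $\mathcal Sy=(D\int_0^\tau y_1,0)+y+L*y$ is bounded by $C$ in both norms. By Lemma 1(c), the solutions of (12) with $\|m\|_\nu<\infty$ are exactly the solutions of
$$m=(z_0,0)+\mathcal S\mathcal T[m],\qquad z_0\in\mathbb R^k,$$
and $z_0=(K*p)(0)$. For small $\eta$ this equation is a contraction. Its unique solution $m^{z_0}$ satisfies
$$\|m^{z_0}-(z_0,0)\|_\nu\le C\eta(1+|z_0|),\qquad\|m^{z_0+v}-m^{z_0}-(v,0)\|_\nu\le C\eta|v|. \tag{15}$$
Define $\tilde f(z_0)=\eta^{-1}D\,\mathcal T[m^{z_0}]_1(0)$, which is globally Lipschitz. Let $z=K*p^{z_0}$. Shift invariance and uniqueness give $m^{z_0}(\tau+\cdot)=m^{z(\tau)}$. Lemma 1(c) then gives $\dot z=\eta\tilde f(z)$.

*Regularity and approximation.* Let $b$ solve the linear equation $b=(v,0)+\mathcal S\mathcal T'[m^{z_0}]b$, so that $\|b-(v,0)\|_\nu\le C\eta|v|$. By (14) and contraction in the $2\nu$-norm,
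$$\|m^{z_0+v}-m^{z_0}-b\|_{2\nu}\le C'|v|^2.$$
So $\tilde f$ is differentiable, with $\tilde f'(z_0)v=\eta^{-1}D(\mathcal T'[m^{z_0}]b)_1(0)$. The remainder is uniformly quadratic, which implies that $\tilde f$ is $C^1$.

In the formulas for $\tilde f$ and $\tilde f'$, drop $\mathcal N$ and replace $m^{z_0}$ and $b$ by the constants $(z_0,0)$ and $(v,0)$. By (15) and Lemma 2, this changes $\tilde f(z_0)$ and $\tilde f'(z_0)$ by at most $C\eta(1+|z_0|)$. The first block row of $\hat H(0)$ is $(I,I)$, and $w(z,0)=(-Mz,f_1(z))$. The resulting expressions are therefore the value and the derivative of
$$f_*(z)=D(f_1(z)-Mz)=\chi(z)f(z)-(1-\chi(z))MDz.$$
This field equals $f$ on the unit ball, and $\langle z,f_*(z)\rangle\le-|z|^2/C$ for $|z|\ge1$. For small $\eta$, $\tilde f$ has the stated properties.

*Proof of (ii).* Define $\Gamma(z_0)$ as the law of $(\theta^c_0,r^c_0)$ for $c=\nabla Q(m^{z_0})$. By (2) and (15), $\Gamma$ is Lipschitz. Let $z_0\in\mathcal A$. Its orbit stays in the unit ball, so $|m^{z_0}(\tau)|=|m^{z(\tau)}(0)|\le2\le B$ for all $\tau$. Hence $m^{z_0}=\mathcal O[\nabla Q(m^{z_0})]$. By (3), the process $(\theta^c,r^c)$ solves (1), and its law at time $\tau$ is $\Gamma(z(\tau))$.

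The statistic $m$ of the law $\Gamma(z_0)$ is $m^{z_0}(0)$, which determines $z_0$ by (15). So $\Gamma$ is injective on $\mathcal A$.

*Proof of (iii).* Fix $\mu_0\in\mathcal P_2$ and any $z_0\in\mathcal A$. For $\tau\ge0$, let $m(\tau)$ be the statistic (3) of the solution started from $\mu_0$. For $\tau<0$, put $m=m^{z_0}$. Let $c=\nabla Q(m)$.

Couple $\mu_0$ optimally with the law $\Gamma(z_0)$ of $(\theta^c_0,r^c_0)$, and use the same noise afterwards. For $\tau\ge0$ both processes move in the same potential. Their $L^2$ distance is thus at most $Ce^{-3\tau/8}W_2(\mu_0,\Gamma(z_0))$. So $m$ is a bounded solution of (4), with
$$|\xi(\tau)|\le C'\alpha^{-1}W_2(\mu_0,\Gamma(z_0))\,e^{-3\tau/8}\,\mathbf 1_{\tau\ge0}.$$
By Proposition 1, $m(\tau)$ lies in the cube for all large $\tau$. If $\mu_0$ is close enough to $\Gamma(z_0)$, it does so for all $\tau$. We can write
$$m=H*(p,0)+\mathcal T[m]+\tilde\xi,\qquad\tilde\xi=\xi+H*\big(\nabla Q(m)-(p,0)-\eta w(m)\big).$$
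The last bracket is bounded and compactly supported. Hence $\|\tilde\xi\|_+:=\sup_\tau e^{\nu\tau}|\tilde\xi(\tau)|$ is finite, and $\tilde\xi=\xi$ when $\mu_0$ is close to $\Gamma(z_0)$.

The operator $\mathcal S_+y=(-D\int_\tau^\infty y_1,0)+y+L*y$ is bounded by $C$ in $\|\cdot\|_+$. By (13), the equation
$$b=\mathcal S_+\big(\mathcal T[m+b]-\mathcal T[m]-\tilde\xi\big)$$
is a contraction in this norm, and its solution satisfies $\|b\|_\nu\le\|b\|_+\le C\|\tilde\xi\|_+$. By Lemma 1(c), $m+b$ solves (12). It therefore equals $m^{z_1}$, where $z_1=z_0+(K*b_1)(0)$. In particular $z_1\to z_0$ as $\mu_0\to\Gamma(z_0)$.

The inputs $\nabla Q(m)$ and $\nabla Q(m^{z_1})$ differ by $O(e^{-\nu\tau})$. By (2), so do the positions and velocities they produce. Together with the coupling above, this proves (iii) for the orbit through $z_1$. ∎

### D.2 Proof of Corollary 1

Suppose $\mu_t$ converges. By (iii) and the injectivity of $\Gamma$ on $\mathcal A$, the associated orbit has a single limit point, which must be a zero of $\tilde f$. With (ii), this shows that the stationary solutions are exactly the images under $\Gamma$ of the zeros of $\tilde f$.

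For (a), take $f(z)=(-z_2,z_1)+(1-4|z|^2)z$ on $\mathbb R^2$. It has a hyperbolic source and a hyperbolic cycle that attracts all other orbits. It is structurally stable on the unit disc, so $\tilde f$ has the same phase portrait for small $\varepsilon$.

For (b), embed the suspension of the Plykin attractor, with a trapping solid torus, in the unit ball of $\mathbb R^3$. Extend the field so that it points inward on the sphere. Hyperbolic attractors persist, up to orbit equivalence, under $C^1$-small perturbations [17].

In both cases, (ii) transfers the attractor to $\mathcal P_2$. By (iii), it attracts a neighborhood of each of its points. ∎

## Appendix E. Finite width: proof of Theorem 2

Use the construction with $k=1$ and $f(z)=z-4z^3$. Since $f(1/4)>0>f(3/4)$ and $f$ is odd, $\tilde f$ has zeros $z_\pm\in\pm(1/4,3/4)$ for small $\eta$. Put $\mu_\pm=\Gamma(z_\pm)$. Let $m^n=(p^n,q^n)$ be the statistic (3) of the empirical measure, and fix $T=\gamma t$. Starting from $\mu_+^{\otimes n}$, we show that
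$$\mathbb P\big(p^n(T)>0\big)\ge1-2(T+2)e^{-c_*n}. \tag{16}$$
The same argument from $\mu_-^{\otimes n}$ gives this bound for $p^n(T)<0$, and the theorem follows.

*Concentration.* Let $c=\nabla Q(m^{z_+})$ for $\tau<0$ and $c=\nabla Q(m^n)$ for $\tau\ge0$. The particles can be represented as the pathwise solutions $\theta^{c,i}$ of (2), driven by independent two-sided noises. Let $m=\mathcal O[c]$, where the deterministic map $\mathcal O$ is applied to the realized input. Put $\Delta=(m^n-m)\mathbf 1_{\tau\ge0}$, so that $c=\nabla Q(m+\Delta)$ at all times.

The input $c$ depends on the noises. To remove this dependence, expand around the zero input using (11) with $a=0$, both for each particle and inside $\mathcal O$. By Cauchy–Schwarz,
$$|\Delta(\tau)|\le C'\alpha+C'\Big|\frac1n\sum_i\Xi^i(\tau)-\mathbb E\,\Xi^1(\tau)\Big|,$$
where
$$\Xi^i(\tau)=\Big(\alpha^{-1}\tilde\Phi(\theta^{0,i}_\tau),\ \sigma\mapsto e^{\sigma/4}H^{0,i}(\tau,\tau-\sigma)\Big)\in\mathbb R^2\times L^2(\mathbb R_+;\mathbb R^{2\times2}).$$
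These processes are stationary, independent and identically distributed, and they do not involve $c$. Also $|\Xi^i(\tau)|\le C'\alpha^{-1}(1+|Y^i_\tau|)$, with $Y^i$ Gaussian.

We use the following consequence of Bernstein's inequality [18]. If $Z_i$ are i.i.d. in a separable Hilbert space and $\mathbb Ee^{|Z_1|}\le A$, then $\mathbb P(|\frac1n\sum_iZ_i-\mathbb EZ_1|>\alpha)\le2e^{-c_*n}$, where $c_*>0$ depends only on $A$ and $\alpha$.

Apply this to $\Xi^i(T)$, and to the restrictions of $\Xi^i$ to $[j,j+1]$, in the $L^2$ norm, for integers $0\le j\le T$. With probability at least $1-2(T+2)e^{-c_*n}$,
$$|\Delta(T)|\le C'\alpha\qquad\text{and}\qquad\int_j^{j+1}|\Delta|\le C'\alpha\quad(0\le j\le T).$$
We work on this event from now on.

*Trapping.* The function $m$ solves (4) with $\xi=\mathcal O[\nabla Q(m+\Delta)]-\mathcal O[\nabla Q(m)]$. Hence $|\xi|\le Ce^{-\tau/4}*|\Delta|\le C'\alpha$ up to time $T$. Since $\alpha$ is chosen last, we may assume that $|\xi|$ and $|\Delta(T)|$ are at most $\eta^2$.

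By Proposition 1, $m$ stays in the cube up to time $T$. There it solves $m=H*(p,0)+y$ with $y=\mathcal T[m]+\xi$. By Lemma 1(c), $z=K*p$ satisfies
$$\dot z=Dy_1,\qquad m=(z,0)+y+L*y,\qquad z=z_+\ \text{ for }\tau\le0.$$

Suppose $z$ has remained in $[1/4,3/4]$ up to a time $\tau\le T$. Taking suprema over $(-\infty,\tau]$ and using (13),
$$\sup|m|\le1+C\sup|y|,\qquad\sup|y|\le C\eta(1+\sup|m|).$$
So $\sup|y|\le C\eta$, and $|m(\tau-\sigma)-(z(\tau),0)|\le C\eta(1+\sigma)$ for $\sigma\ge0$. Substituting this into $\mathcal T$, as in Appendix D, gives
$$\dot z=\eta f(z)+O(\eta^2).$$
For small $\eta$, the right side is positive near $1/4$ and negative near $3/4$. Thus $z$ cannot leave the interval before time $T$. It follows that $p^n(T)\ge1/4-C\eta-\eta^2>0$, which proves (16). ∎
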